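# Memory Capacity of Simple Cycle Reservoirs under Arbitrary Stationary Input

Claude

*Autonomous unpublished manuscript*

***Abstract*—The simple cycle reservoir (SCR) is an echo state network whose units form a ring with a single weight $r$. Rodan and Tiňo proved that a linear SCR with $N$ units has memory capacity $N-(1-r^{2N})$ for i.i.d. input. Real input streams are correlated, and for i.i.d. input almost every linear reservoir does about as well. We therefore ask how much memory the cycle has for other sources, and whether anything distinguishes it from other reservoirs. We prove an identity for every linear reservoir and every stationary source of finite capacity: memory capacity minus forecasting capacity is an explicit sum over the reservoir eigenvalues. We then find in closed form the minimum memory capacity of the SCR over all stationary sources. Finally, we show that among all linear reservoirs with a given i.i.d. capacity, the cycle has the largest such minimum. It is the only optimum, up to a change of coordinates and the sign of one connection.**

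***Index Terms*—Reservoir computing, Echo state networks, Simple cycle reservoir, Memory capacity, Stationary processes**

## I. Introduction

Reservoir computing models pass a time series through a fixed dynamical system, the *reservoir*, and train only a readout of its state. Jaeger's memory capacity (MC) [1] measures how much of the input history a linear readout can recover. For i.i.d. input it is at most the number of units $N$. Rodan and Tiňo [2] showed that a linear *simple cycle reservoir* (SCR) with weight $r$ nearly attains this bound:

$$MC=N-(1-r^{2N}), \tag{1}$$

provided the rotations of its input weight vector are linearly independent. They left other input sources for future study.

Later work showed that near-maximal i.i.d. capacity is not special to the cycle. Gonon, Grigoryeva and Ortega [3] proved that the i.i.d. capacity of a linear reservoir, with delay zero included, is the rank of its controllability matrix. This rank is generically $N$ [4]. For correlated input, the capacity has been written in terms of inverse covariance matrices [3], [5]–[7]. It is known not to depend on the input weights of a controllable reservoir [4]. The general estimate of [3] places it between $0$ and $N$ times the peak of the normalized input spectrum.

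These results leave three questions: **1)** What replaces (1) for a general stationary source? **2)** How much memory is the SCR guaranteed to have when the source is unknown? **3)** Can another linear reservoir guarantee more? We answer all three.

Section II fixes the model. Section III extends (1) to stationary sources and arbitrary linear reservoirs. Section IV determines the guaranteed capacity of the SCR and shows that it is optimal. Sections V and VI discuss and summarize the results. All proofs are in the appendices.

## II. Linear Echo State Networks

### A. Reservoirs

A *linear reservoir* has the state equation

$$x(t)=Vs(t)+Wx(t-1), \tag{2}$$

where $s(t)$ is a scalar input, $V\ne0$ is a real vector, and $W$ is a real matrix of spectral radius less than 1. We use the stationary solution $x(t)=\sum_{k\ge0}W^kVs(t-k)$. A *readout* is a linear function $y(t)=Ux(t)$.

Let $\chi$ be the monic polynomial of least degree with $\chi(W)V=0$. Its degree $N$ is the *order* of the reservoir, and its roots $\lambda_1,\dots,\lambda_N$ are the *active eigenvalues*. For a controllable reservoir, $N$ is the number of units and the $\lambda_j$ are all the eigenvalues of $W$. Put

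$$a=|\lambda_1\cdots\lambda_N|,\qquad \epsilon=1-a^2,\qquad \tau_k=\sum_{j=1}^N\lambda_j^k,$$

and, for $z=e^{i\theta}$,

$$D(z)=\sum_{j=1}^N\frac{1-|\lambda_j|^2}{|1-\lambda_jz|^2}=N+2\sum_{k\ge1}\tau_k\cos k\theta. \tag{3}$$

In an SCR, $W$ is $r$ times the cyclic rotation $\mathrm{rot}_1$, with $0<r<1$. We call an SCR with $N$ units *regular* if $\Omega=(\mathrm{rot}_1(V),\dots,\mathrm{rot}_N(V))$ is invertible, which is the hypothesis of [2]. Then $\chi=z^N-r^N$ and $a=r^N$.

A reservoir is of *cycle type* if $\chi=z^N-a$ or $\chi=z^N+a$. To see what this means, restrict it to the span of the vectors $W^kV$, where all its states lie. If $a>0$, put $r=a^{1/N}$ and use the basis $r^{-k}W^kV$, $0\le k<N$. The reservoir becomes a cycle with weight $r$, possibly with one connection negated. If $a=0$, it is a delay line.

### B. Sources and Capacities

A *source* is a real, weakly stationary process $s(t)$ with mean 0, variance 1 and autocorrelations $\rho_k$. If $\sum\rho_k^2<\infty$, it has the square-integrable spectral density

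$$f(e^{i\theta})=1+2\sum_{k\ge1}\rho_k\cos k\theta.$$

The symbol $\int$ denotes the average over the unit circle, so $\int f=1$.

For an integer $k$, let $MC_k$ be the largest squared correlation between $s(t-k)$ and a readout $y(t)$. Put

$$MC=\sum_{k\ge1}MC_k,\qquad MC_{\ge0}=MC_0+MC,\qquad FC=\sum_{k\ge1}MC_{-k}.$$

Here $MC$ is the memory capacity of [2], $MC_{\ge0}$ is the variant used in [3], and $FC$ is the forecasting capacity [3], [7].

## III. Short Term Memory Capacity for Stationary Sources

Both $MC_{\ge0}$ and $FC$ depend nonlinearly on the autocorrelations, through the inverse of the state covariance matrix. That inverse cancels in their difference.

**Theorem 1:** *Consider a linear reservoir of order $N$ and any source. If $\sum\rho_k^2=\infty$, then $MC=\infty$. Otherwise $MC$ and $FC$ are finite, and*

$$MC_{\ge0}-FC=N+2\sum_{k\ge1}\rho_k\tau_k=\int fD. \tag{4}$$

*For a regular SCR this reads*

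$$MC=N\Big(1+2\sum_{l\ge1}r^{lN}\rho_{lN}\Big)-MC_0+FC. \tag{5}$$

*For an uncorrelated source, every linear reservoir has $MC_0=\epsilon$, $FC=0$ and $MC=N-\epsilon$.*

The last statement, with $a=r^N$, is (1). To state further consequences, let $FC_\infty\in[0,\infty]$ be the sum over $k\ge1$ of the variances of the best linear predictors of $s(t+k)$ from the whole past $s(t),s(t-1),\dots$. Marzen [7] observed that $FC\le FC_\infty$.

**Corollary 1:**

1) *If $\rho_k=\beta^k$ for $k\ge0$, with $|\beta|<1$, then every linear reservoir has*
$$MC=\sum_{j=1}^N\frac{1+\beta\lambda_j}{1-\beta\lambda_j}-\frac{(1-2\beta^2)(1-a^2)}{(1-\beta^2)(1-a^2\beta^2)}.$$

2) *If the source has a density with $F=\operatorname{ess\,sup}f<\infty$, then every linear reservoir satisfies*
$$\int fD\ \le\ MC_{\ge0}\ \le\ \frac12\Big(NF+\int fD\Big)\ \le\ NF.$$
*The middle inequality is an equality if $f$ takes only the values $0$ and $F$. For even $N$, the supremum of $MC_{\ge0}$ over linear reservoirs with $N$ units is $NF$.*

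3) *For any source and any regular SCRs with fixed weight $r$, we have $MC-(N-1)\to FC_\infty$ as $N\to\infty$.*

Theorem 1 and Corollary 1 are proved in Appendix B.

## IV. Guaranteed Memory Capacity of SCR Architecture

Correlations in the input can decrease the capacity as well as increase it. We define the *guaranteed capacity* $MC_{\min}$ of a reservoir as the infimum of $MC$ over all sources.

### A. The Least Favorable Source

For $0\le a<1$, put

$$\mu_N(a)=\frac{2N(N-1)}{N+a^2+\sqrt{(N+a^2)^2+4N(N-1)\,a^2/(1-a^2)}}. \tag{6}$$

**Theorem 2:** *A regular SCR with $N$ units and weight $r$ satisfies, for every source,*

$$MC\ \ge\ \mu_N(r^N)\ \ge\ N-1-Nr^{2N}.$$

*The first inequality is an equality for a source whose only nonzero autocorrelation at positive delays is $\rho_N$. Thus $MC_{\min}=\mu_N(r^N)$.*

For fixed $r$, the value (1) is therefore a lower bound for all stationary sources, up to an error exponentially small in $N$.

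### B. Optimality of the Cycle

By Theorem 1, the i.i.d. capacity of a linear reservoir can be written uniquely as $N-\epsilon$, with $N\ge1$ an integer and $0<\epsilon\le1$. We compare reservoirs for which this number is the same.

**Theorem 3:** *Consider a linear reservoir, with any number of units and any weights, whose memory capacity for i.i.d. input is $N-\epsilon$. Then*

$$MC_{\min}\le\mu_N\big(\sqrt{1-\epsilon}\big),$$

*with equality if and only if the reservoir is of cycle type.*

So if a linear reservoir has the same i.i.d. capacity as a regular SCR and is not of cycle type, some source gives it less memory than the SCR has for any source. Theorems 2 and 3 are proved in Appendix C.

### C. Other Reservoir Topologies

The next result measures how much other reservoirs lose.

**Theorem 4:** *For a linear reservoir of order $N$ with $\alpha=\max_j|\lambda_j|$,*

$$\min_{|z|=1}D(z)-1\ \le\ MC_{\min}\ \le\ \min_{|z|=1}D(z)+\frac{6N^{1/3}}{1-\alpha}.$$

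*If the active eigenvalues are real (for example, if $W$ is symmetric) and $a>0$, then*

$$MC_{\min}\le1+N(1-a^{2/N})\le1+\ln(1/a^2). \tag{7}$$

The proof is in Appendix D. At i.i.d. capacity $N-\frac12$, for instance, the cycle has $MC_{\min}\sim\frac{\sqrt5-1}{2}N$. A symmetric reservoir with that i.i.d. capacity has $MC_{\min}\le1+\ln2$ for every $N$. Table I evaluates (1), (6) and (7) in a few cases.

TABLE I. Capacities of reservoirs of order $N$ with $a=r^N$, to two decimals.

| $N$ | $r$ | i.i.d. $MC$ | $MC_{\min}$, SCR | $MC_{\min}$, symmetric $W$ |
|---|---|---|---|---|
| 20 | 0.50 | 19.00 | 19.00 | ≤ 16.00 |
| 20 | 0.90 | 19.01 | 18.72 | ≤ 4.80 |
| 20 | 0.98 | 19.45 | 12.47 | ≤ 1.80 |
| 100 | 0.98 | 99.02 | 97.29 | ≤ 4.96 |

### D. Sensitivity to State Noise

The lower bound of Theorem 2 is obtained from explicit readouts that do not depend on the source. This also controls the effect of noise.

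**Corollary 2:** *Add to the right side of (2) a zero-mean white noise with covariance $\eta I$, uncorrelated with the source. Then a regular SCR satisfies, for every source,*

$$MC\ge\mu_N(r^N)-\frac{\eta\,\|\Omega^{-1}\|_F^2}{r^{2N}(1-r^2)},$$

*where $\|\cdot\|_F$ is the Frobenius norm. Suppose that $N\equiv3\pmod4$ is prime, that $V_j=v>0$ when $j$ is a square modulo $N$ (zero included), and that $V_j=-v$ otherwise. Then the SCR is regular, and the subtracted term is at most $2N\eta/(v^2a^2\epsilon)$.*

The proof is in Appendix D. For fixed $a$ and a sufficiently small fixed ratio $\eta/v^2$, this deterministic network has capacity at least a constant times $N$, uniformly over all sources.

## V. Discussion

Equation (4) splits $MC_{\ge0}$ into two parts. The term $\int fD$ is the overlap of the input spectrum with a function $D$, of mean $N$, that describes how the reservoir spreads its memory over frequencies. The other term equals the forecasting capacity. An i.i.d. source sees only the mean of $D$, which explains why it cannot separate topologies. An unfavorable source puts its power where $D$ is small. If it concentrates too much, however, it becomes predictable and $FC$ grows. Formula (6) is the exact balance of these effects for the cycle.

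The closest earlier result is Theorem 3.4 of [3]. For absolutely summable autocorrelations, and under nondegeneracy assumptions, it gives $0\le MC_{\ge0}\le NF$ and $0\le FC\le NF$, for nonlinear reservoirs as well. In the linear case, Corollary 1 improves both sides of the first estimate. It also shows that, for even $N$ and each source, no upper bound below $NF$ holds for all reservoirs.

Hermans and Schrauwen [5] studied exponentially correlated input in continuous time. Goudarzi *et al.* [6] studied it in discrete time, and found numerically that regular rings did better than randomly perturbed ones. Marzen [7] gave matrix expressions for both capacities and evaluated them for a single unit. Her single-unit formulas agree with the case $N=1$ of Corollary 1, part 1, after a shift of the delay index. White, Lee and Sompolinsky [8] found capacity proportional to $N$ in noisy orthogonal networks with white input. Guan *et al.* [9] allowed correlated noise, but kept the signal to be recalled i.i.d. To our knowledge, the general identity (4), the value (6) and the characterization in Theorem 3 are new.

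The tools are classical. Model spaces, their conjugation and the Takenaka–Malmquist basis are described in [10]. The change of model space in Lemma 3 is Crofoot's transform [11]. The basis used there is known in system identification [12], as is the function $D$ [13]. The window in Appendix D is that of Fejér and Korovkin.

Our results concern linear reservoirs, scalar input and exact second moments. They say nothing about estimation from finite data, and Theorem 3 does not compare the cycle with nonlinear reservoirs.

## VI. Conclusion

We have extended the i.i.d. analysis of the simple cycle reservoir to all stationary sources, with three main findings:

1) Whenever it is finite, the memory capacity of a linear reservoir, with delay zero included, exceeds its forecasting capacity by exactly $N+2\sum_{k\ge1}\rho_k\tau_k$.
2) The least memory capacity of a regular SCR over all sources is exactly $\mu_N(r^N)$.
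3) At each value of the i.i.d. capacity, the reservoirs of cycle type are the only linear reservoirs with the largest guaranteed capacity.

## Appendix A: Notation and Auxiliary Results

We work with complex functions on the unit circle. The space $L^2$ has inner product $\langle g,h\rangle=\int g\bar h$, and $L^2(f)$ has inner product $\langle g,h\rangle_f=\int fg\bar h$. Orthogonality refers to $L^2$ unless stated otherwise. Let $H^2$ and $H^2_-$ be the closed spans in $L^2$ of $\{z^k:k\ge0\}$ and $\{z^k:k<0\}$.

Given a real monic polynomial $\chi$ of degree $N$ with roots $\lambda_j$ in the open unit disc, define

$$q(z)=z^N\chi(1/z)=\prod_j(1-\lambda_jz),\qquad B=\chi/q,$$

$$K=\{p/q:\ p\in\mathbb C[z],\ \deg p<N\},\qquad Cg=B\bar z\bar g.$$

**Lemma 1:**

1) *$|B|=1$ on the circle, and $C$ is a conjugate-linear isometric involution of $L^2$. It exchanges $H^2_-$ and $BH^2$. It maps $K$ onto itself, by $C(p/q)=z^{N-1}\bar p/q$.*
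2) *$L^2=H^2_-\oplus K\oplus BH^2$.*
3) *Every orthonormal basis $(u_j)$ of $K$ satisfies $\sum_j|u_j|^2=D$.*
4) *The projection of the constant $1$ onto $K$ has squared norm $1-a^2$.*

*Proof:* On the circle $\bar q=z^{-N}\chi$, so $|B|=1$. The rest of 1) follows by substitution. In particular, $Cz^{-k-1}=Bz^k$.

Since $K\subset H^2$, we have $K\perp H^2_-$. Applying $C$ gives $K\perp BH^2$. The space $BH^2=\chi H^2$ has codimension $N=\dim K$ in $H^2$, which proves 2).

The sum in 3) does not depend on the orthonormal basis. The Takenaka–Malmquist functions

$$u_j=\frac{\sqrt{1-|\lambda_j|^2}}{1-\lambda_jz}\prod_{i<j}\frac{z-\bar\lambda_i}{1-\lambda_iz},\qquad 1\le j\le N,$$

lie in $K$ and are orthonormal by Cauchy's formula. For them the sum is $D$.

Finally, the projection of $1$ onto $BH^2$ is $B(0)B$, whose norm is $a$. This proves 4). ∎

**Lemma 2:** *If $MC<\infty$, then $\sum\rho_k^2<\infty$. If $\sum\rho_k^2<\infty$, then $MC_k=\|\Pi z^k\|_f^2$ for every integer $k$, where $\Pi$ is the orthogonal projection of $L^2(f)$ onto $K$.*

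*Proof:* The readout $Ux(t)$ has transfer function $\sum_{k\ge0}(UW^kV)z^k$. After multiplication by $q$, the coefficient of $z^k$ for $k\ge N$ is $UW^{k-N}\chi(W)V=0$. So the transfer function lies in $K$. Its first $N$ coefficients can be prescribed freely, because $V,\dots,W^{N-1}V$ are independent. Hence the transfer functions of readouts are exactly the members of $K$ with real coefficients.

Let $y$ be a readout with transfer function $1/q$, and put $d_k=Cov(y(t),s(t-k))$. Writing $q=\sum_{i=0}^Nq_iz^i$, we have $s(t)=\sum_iq_iy(t-i)$, and so $\rho_k=\sum_iq_id_{k-i}$. Since $d_k^2\le Var(y(t))\,MC_k$, the first claim follows.

The map $s(t-k)\mapsto z^k$ extends to an isometry into $L^2(f)$. The number $MC_k$ is the squared norm of the projection of $s(t-k)$ onto the space of readouts. Allowing complex coefficients does not change the projection of a real random variable. This gives the second claim. ∎

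Since $f>0$ on a set of positive measure, $\langle\cdot,\cdot\rangle_f$ is positive definite on $K$. If $e_1,\dots,e_N$ is a basis of $K$ that is orthonormal in $L^2(f)$, then for bounded $g$,

$$\|\Pi g\|_f^2=\sum_{i=1}^N|\langle fe_i,g\rangle|^2. \tag{8}$$

**Lemma 3:** *There are a nonconstant rational function $\varphi$ with real coefficients and modulus $1$ on the circle, and continuous functions $\psi_0=1,\psi_1,\dots,\psi_{N-1}$, with the following properties.*

1) *The functions $\psi_j/(1-a\varphi)$ form a basis of $K$.*
2) *The functions $\varphi^l\psi_j$, with $l\ge0$ and $0\le j<N$, form an orthonormal basis of $H^2$.*
3) *For every continuous function $G$ on the circle,*
$$\int G(\varphi)\,\psi_j\bar\psi_i=\delta_{ij}\int G. \tag{9}$$
4) *The function $\tilde D=\sum_j|\psi_j|^2$ is even in $\theta$. It is identically $N$ if and only if the reservoir is of cycle type.*

*For a regular SCR one can take $\varphi=z^N$ and $\psi_j=z^j$.*

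*Proof:* Choose $\sigma\in\{1,-1\}$ with $\chi(0)=-\sigma a$, and put

$$\tilde\chi=\frac{\chi+\sigma aq}{\epsilon},\qquad \tilde q=\frac{q+\sigma a\chi}{\epsilon},\qquad \varphi=\sigma\tilde\chi/\tilde q.$$

The coefficient of $z^N$ in $q$ is $-\sigma a$, so $\tilde\chi$ is monic of degree $N$. Also $\tilde\chi(0)=0$ and $\tilde q=z^N\tilde\chi(1/z)$. On the circle $|aq|<|\chi|$, so by Rouché's theorem all roots of $\tilde\chi$ lie in the open disc. Lemma 1 therefore applies to $\tilde\chi$ and its space $\tilde K$. Since $\deg\tilde q<N$, we have $1\in\tilde K$. Extend $\psi_0=1$ to an orthonormal basis $(\psi_j)$ of $\tilde K$.

Direct calculation gives $1-a\varphi=q/\tilde q$, which proves 1).

Iterating $H^2=\tilde K\oplus\varphi H^2$ proves 2), because $\varphi(0)=0$ forces $\bigcap_l\varphi^lH^2=\{0\}$.

By 2), equation (9) holds for $G(w)=w^l$ with $l\ge0$. By conjugation it holds for $l<0$. Uniform approximation gives 3).

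Apply part 3 of Lemma 1 and equation (3) to $\tilde\chi$. They show that $\tilde D$ is even, and that $\tilde D\equiv N$ exactly when all power sums of the roots of $\tilde\chi$ vanish. By Newton's identities this means $\tilde\chi=z^N$. The definition of $\tilde\chi$ and the inverse relation $\chi=\tilde\chi-\sigma a\tilde q$ show that this is equivalent to $\chi=z^N-\sigma a$. This proves 4). For a regular SCR we have $\sigma=1$, $\tilde\chi=z^N$ and $\tilde q=1$. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

### A. Theorem 1

By Lemma 2 we may assume that $f\in L^2$. Let $P_-$, $P_K$ and $P_B$ be the orthogonal projections of $L^2$ onto $H^2_-$, $K$ and $BH^2$. Take any basis $(e_i)$ as in (8). Each $fe_i$ lies in $L^2$. Summing (8) over $g=z^k$ gives

$$FC=\sum_i\|P_-(fe_i)\|^2, \tag{10}$$

$$MC_{\ge0}=\sum_i\|P_K(fe_i)\|^2+\sum_i\|P_B(fe_i)\|^2. \tag{11}$$

In particular, both capacities are finite.

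We have $|Cg|=|g|$ pointwise, so $C$ is also an isometry of $L^2(f)$. Hence $(Ce_i)$ is another basis of $K$ that is orthonormal in $L^2(f)$. Since $f$ is real, $C(fe_i)=f\,Ce_i$. Lemma 1 now gives

$$\sum_i\|P_B(fe_i)\|^2=\sum_i\|P_-(f\,Ce_i)\|^2=FC,$$

where the last step is (10) for the basis $(Ce_i)$.

To evaluate the first sum in (11), choose a basis $(u_i)$ of $K$ that is orthonormal in $L^2$ and orthogonal in $L^2(f)$. It exists by the spectral theorem. Take $e_i=u_i/\|u_i\|_f$. Then $P_K(fe_i)=\|u_i\|_f\,u_i$, and

$$\sum_i\|P_K(fe_i)\|^2=\sum_i\int f|u_i|^2=\int fD.$$

Integrating the uniformly convergent series (3) against $f$ completes the proof of (4).

For a regular SCR, $\tau_k=Nr^k$ when $N$ divides $k$, and $\tau_k=0$ otherwise. This gives (5). If $f=1$, then $FC=0$ by (10), and $MC_0=\epsilon$ by part 4 of Lemma 1. ∎

### B. Corollary 1

**1)** The right side of (4) equals $\sum_j(1+\beta\lambda_j)/(1-\beta\lambda_j)$. For $k\ge1$, the variable $s(t+k)-\beta^ks(t)$ is uncorrelated with the input up to time $t$. Hence $MC_{-k}=\beta^{2k}MC_0$, and

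$$FC-MC_0=-\frac{1-2\beta^2}{1-\beta^2}\,MC_0.$$

It remains to find $MC_0$. We have $f=|h|^2$ with $h=\sqrt{1-\beta^2}/(1-\beta z)$. Thus $1-MC_0$ is the squared distance in $L^2$ from $h$ to $hK$.

Apply Lemma 1 to $(z-\beta)\chi$, with denominator $Q=(1-\beta z)q$, space $K'$ and conjugation $C'$. Both $h=\sqrt{1-\beta^2}\,q/Q$ and $hK=\{p/Q:\deg p<N\}$ lie in $K'$. The map $C'$ sends them to $\sqrt{1-\beta^2}\,\chi/Q$ and to the hyperplane $\{g\in K':g(0)=0\}$, respectively. By part 4 of Lemma 1, the functional $g\mapsto g(0)=\langle g,1\rangle$ has squared norm $1-a^2\beta^2$ on $K'$. Therefore

$$1-MC_0=\frac{(1-\beta^2)a^2}{1-a^2\beta^2},\qquad MC_0=\frac{1-a^2}{1-a^2\beta^2}.$$

**2)** The first inequality follows from (4), and the last from $\int D=N$. By (10) and (11),

$$MC_{\ge0}+FC=\sum_i\int f^2|e_i|^2\le NF,$$

with equality if $f^2=Ff$. Adding (4) gives the middle inequality and its equality case.

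Let $N$ be even, $0<\alpha<1$ and $0<\theta<\pi$. A companion matrix gives a reservoir with $N$ units and $\chi=(z^2-2\alpha z\cos\theta+\alpha^2)^{N/2}$. Since $f$ is even, $\int fD$ is $N$ times the Poisson integral of $f$ at $\alpha e^{i\theta}$. By Fatou's theorem this tends to $Nf(e^{i\theta})$ as $\alpha\to1$, for almost every $\theta$. So the supremum is $NF$.

**3)** If $\sum\rho_k^2=\infty$, both sides are infinite, because $FC_\infty\ge\sum_{k\ge1}\rho_k^2$. Otherwise use (5), whose first term is $N+O(Nr^N)$.

Let $\mathcal P$ be the closure of the polynomials in $L^2(f)$. It contains $K$. For a fixed polynomial $p$ and large $N$, the function $p/(1-r^Nz^N)$ lies in $K$, and it tends uniformly to $p$. Hence $\Pi$ converges strongly to the projection onto $\mathcal P$.

It follows that $MC_0\to1$. Also, each $MC_{-k}$ converges to the $k$th term of $FC_\infty$ and never exceeds it. Fatou's lemma gives $FC\to FC_\infty$. ∎

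## Appendix C: Proof of Theorems 2 and 3

Fix any linear reservoir of order $N$. By Theorem 1, only sources with a density $f\in L^2$ need be considered. Write $MC(f)$ for the capacity. We construct a lower bound that is linear in $f$ and exhibit a source for which it is exact. We then decide when that source is a minimizer.

### A. A Linear Lower Bound

Choose $\kappa\in[0,a^2]$ with

$$\kappa(1+a^2-\kappa a^2)=\frac{(N-1)a^2}{N-a^2}. \tag{12}$$

This is possible because the right side lies in $[0,a^2]$, while the left side is $0$ at $\kappa=0$ and at least $a^2$ at $\kappa=a^2$. Put

$$\mu=N-1-\kappa(N-a^2),\qquad b_0=1-\kappa a^2,\qquad b_l=\kappa\epsilon a^l\quad(l\ge1).$$

Both $(z^k)_{k\ge0}$ and $(\varphi^l\psi_j)$ are orthonormal bases of $H^2$ that contain $1$. By (8) and Parseval's identity,

$$MC(f)=\sum_{(l,j)\ne(0,0)}\|\Pi(\varphi^l\psi_j)\|_f^2. \tag{13}$$

For $y\in K$ we have $\|\Pi g\|_f^2\ge2\operatorname{Re}\langle g,y\rangle_f-\|y\|_f^2$, with equality when $y=\Pi g$. Take $g=\varphi^l\psi_j$ and

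$$y=y_{l,j}=\frac{b_l\psi_j}{1-a\varphi}.$$

With $\Lambda(w)=|1-aw|^{-2}$ for $|w|=1$, this gives

$$\|\Pi(\varphi^l\psi_j)\|_f^2\ge\int f|\psi_j|^2G_l(\varphi),\qquad G_l(w)=2b_l\operatorname{Re}\frac{w^l}{1-a\bar w}-b_l^2\Lambda(w). \tag{14}$$

Use $2a\operatorname{Re}w=1+a^2-1/\Lambda$ and sum the geometric series, which converge uniformly. The result is

$$G_0=1-\kappa a^2-a^2(1-\kappa)(1-\kappa a^2)\Lambda,$$

$$G_+:=\sum_{l\ge1}G_l=-\kappa\epsilon+\kappa\epsilon(1+a^2-\kappa a^2)\Lambda.$$

Let $X$ denote the left side of (12), so that $(1-\kappa)(1-\kappa a^2)=1-X$. In $(N-1)G_0+NG_+$ the constant term is $\mu$. The coefficient of $\Lambda$ is

$$-(N-1)a^2(1-X)+N\epsilon X=(N-a^2)X-(N-1)a^2=0.$$

Thus $(N-1)G_0+NG_+\equiv\mu$.

Put $G=G_0+G_+$, and sum (14) over the indices in (13). Since $\psi_0=1$, we obtain

$$MC(f)\ge\int f\Psi,\qquad \Psi=(\tilde D-1)G_0(\varphi)+\tilde D\,G_+(\varphi)=\mu+(\tilde D-N)\,G(\varphi). \tag{15}$$

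For a reservoir of cycle type, $\tilde D\equiv N$, so $MC(f)\ge\mu$ for every source.

### B. A Source Attaining the Bound

We return to an arbitrary reservoir. Put

$$g_*(w)=\kappa\epsilon+(1-\kappa)|1-aw|^2,\qquad Z=\int g_*,\qquad f_*=g_*(\varphi)/Z.$$

The function $f_*$ is continuous, even and strictly positive. By (9) with $i=j=0$, it has $\int f_*=1$. It is therefore the spectral density of a real Gaussian source.

Let $c_l=\int w^lg_*\Lambda$. Since $g_*\Lambda=\kappa\epsilon\Lambda+1-\kappa$ and $\epsilon\Lambda$ is the Poisson kernel at $a$, we have $c_0=1$ and $c_l=\kappa a^l$ for $l\ge1$. In particular, $b_l=c_l-ac_{l+1}$ for all $l\ge0$. By (9),

$$\Big\langle\varphi^l\psi_j-y_{l,j},\ \frac{\psi_i}{1-a\varphi}\Big\rangle_{f_*}
=\frac{\delta_{ij}}{Z}\int(w^l-aw^{l+1}-b_l)\,g_*\Lambda=0.$$

The functions $\psi_i/(1-a\varphi)$ span $K$, so $y_{l,j}=\Pi(\varphi^l\psi_j)$ for this source. Every inequality (14) is then an equality, and

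$$MC(f_*)=\int f_*\Psi=\mu+\frac1Z\int(\tilde D-N)\,(g_*G)(\varphi)=\mu. \tag{16}$$

The last integral vanishes by (9). Thus $MC_{\min}\le\mu$ for every reservoir, with equality for cycle type.

Substituting $\kappa=(N-1-\mu)/(N-a^2)$ into (12) gives

$$a^2\mu^2+\epsilon(N+a^2)\mu-\epsilon N(N-1)=0.$$

By (16), $\mu\ge0$. The only nonnegative root of this equation is (6), so $\mu=\mu_N(a)$. Since $\kappa\le a^2$, we also have $\mu\ge N-1-Na^2$.

For a regular SCR, $\varphi=z^N$, and so $f_*=1+2\rho_N\cos N\theta$ with $\rho_N=-(1-\kappa)a/Z$. This proves Theorem 2.

### C. Strict Inequality for Other Reservoirs

Suppose the reservoir is not of cycle type, so that $\tilde D\not\equiv N$. We first show that $\Psi$ is not constant.

If $a=0$, then $G\equiv1$. If $a>0$, then $G$ is the positive number $1-\kappa$ plus a constant multiple of $\Lambda$, and $\Lambda$ takes each value at most twice. In both cases $G$ has at most two zeros on the circle, so $G(\varphi)$ has finitely many. As $\tilde D$ is continuous, $\Psi\not\equiv\mu$. But $\int f_*\Psi=\mu$, so $\Psi$ is not constant.

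Put $h=\Psi-\int\Psi$. It is continuous, even, nonzero and of mean zero. For real $\gamma$ near $0$, the function $f_\gamma=f_*-\gamma h$ is a strictly positive spectral density.

The capacity $MC(f_\gamma)$ is differentiable in $\gamma$. To see this, use the basis $z^i/q$ of $K$. Let $R$ be its Gram matrix in $L^2(f_\gamma)$, and let $p_k$ be the vector of its inner products with $z^k$. Then

$$MC(f_\gamma)=\operatorname{tr}\Big(R^{-1}\sum_{k\ge1}p_kp_k^T\Big).$$

The matrix $R$ is invertible and affine in $\gamma$. The vectors $p_k$ are affine in $\gamma$ and square-summable over $k$. So $MC(f_\gamma)$ is a rational function of $\gamma$ with no pole at $0$.

By (15) and (16), the difference $MC(f_\gamma)-\int f_\gamma\Psi$ is nonnegative and vanishes at $\gamma=0$. Its derivative there is zero, and hence

$$\frac{d}{d\gamma}MC(f_\gamma)\Big|_{\gamma=0}=-\int h\Psi=-\int h^2<0.$$

Therefore $MC_{\min}<\mu_N(a)$.

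Finally, by Theorem 1, a reservoir with i.i.d. capacity $N-\epsilon$ has order $N$ and $a=\sqrt{1-\epsilon}$. This completes the proof of Theorem 3. ∎

## Appendix D: Proof of Theorem 4 and Corollary 2

### A. Theorem 4

The lower bound follows from (4), because $FC\ge0$ and $MC_0\le1$.

For the upper bound, let $D$ attain its minimum at $e^{i\theta_0}$, and let $n\ge3$ be an integer. Define a unit vector $u\in\ell^2(\mathbb Z)$ by $u_j=\sqrt{2/n}\,\sin(\pi j/n)$ for $0<j<n$, and $u_j=0$ otherwise. Put $m_k=\sum_ju_ju_{j+k}$. Then $m_1=\cos(\pi/n)$, and $m_k=0$ for $k\ge n-1$. With $S$ the shift operator, the triangle inequality gives

$$0\le2(1-m_k)=\|u-S^ku\|^2\le k^2\|u-Su\|^2\le\pi^2k^2/n^2.$$

The sequence $\rho_k=m_k\cos k\theta_0$ is a product of positive semidefinite sequences, so it is the autocorrelation of a source. For this source $MC_{-k}=0$ when $k\ge n-1$, so $FC\le n-2$. Using (3), (4) and $|\tau_k|\le N\alpha^k$, we get

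$$MC\le D(e^{i\theta_0})+\frac{\pi^2N}{n^2}\sum_{k\ge1}k^2\alpha^k+n-2\le\min D+\frac{2\pi^2N}{n^2(1-\alpha)^3}+n-2.$$

Take $n=\lceil3N^{1/3}/(1-\alpha)\rceil$. The bound follows because $2\pi^2/9+3<6$.

For (7), take $s(t)=(\xi(t)-\xi(t-2))/\sqrt2$, where $\xi$ is white noise of variance 1. The only nonzero autocorrelation at positive delays is $\rho_2=-\frac12$. The state $x(t)$ is uncorrelated with future values of $\xi$. Hence $MC_{-1}$ and $MC_{-2}$ are at most $\frac12$, and $MC_{-k}=0$ for $k>2$. Equation (4) gives $MC\le N-\tau_2+1$.

For real eigenvalues, the inequality of arithmetic and geometric means gives $\tau_2\ge Na^{2/N}$. The second inequality in (7) follows from $1-e^{-x}\le x$. ∎

### B. Corollary 2

For any readout $y$,

$$MC_k\ge2\,Cov(s(t-k),y(t))-Var(y(t)). \tag{17}$$

For $k=lN+j$ with $0\le j<N$, use the readout whose noise-free transfer function is $y_{l,j}=b_lz^j/(1-az^N)$. Without noise, the calculation in (14) and (15) shows that the right sides of (17), summed over $k\ge1$, equal the integral of $\Psi$ against the spectral measure. That calculation does not require a density. Since $\Psi\equiv\mu_N(a)$, the sum is $\mu_N(a)$ for every source.

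The noise adds to the state a term of covariance $\eta I/(1-r^2)$ that is uncorrelated with the source. For a readout vector $U$, it lowers the right side of (17) by $\eta\|U\|^2/(1-r^2)$.

The transfer function of the state is

$$\sum_{j=0}^{N-1}r^j\,\mathrm{rot}_j(V)\,\frac{z^j}{1-az^N}.$$

So the vector $U_{l,j}$ that realizes $y_{l,j}$ is $b_lr^{-j}$ times a row of $\Omega^{-1}$. The matrix $\Omega^{-1}$ is circulant, so each row has squared norm $\|\Omega^{-1}\|_F^2/N$. Moreover, $\sum_lb_l^2=1-2\kappa a^2+\kappa^2a^2\le1$. Therefore

$$\sum_{l,j}\|U_{l,j}\|^2\le r^{-2N}\|\Omega^{-1}\|_F^2,$$

which proves the first claim.

The singular values of $\Omega$ are the moduli of the discrete Fourier transform of $V$. For the stated signs, the quadratic Gauss sum shows that this transform is $v$ at frequency zero and $v(1\pm i\sqrt N)$ at every other frequency. Thus $\Omega$ is invertible, and

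$$\|\Omega^{-1}\|_F^2=\frac1{v^2}\Big(1+\frac{N-1}{N+1}\Big)<\frac2{v^2}.$$

The second claim follows from $\epsilon=1-r^{2N}\le N(1-r^2)$. ∎
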